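# What a Short Key Can Hide: Symmetry and the Limits of Memoryless Distortion-Based Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** One shared key bit forces the maximum average estimation error on an eavesdropper when the trajectory of a control system has Point Symmetry. We ask what any memoryless encoder can achieve when this symmetry is absent. We consider stationary systems $X_{t+1}=F(X_t)+w_t$ of finite variance, with a homeomorphism $F$, i.i.d. noise with a positive density and finite mean, and a receiver who decodes exactly. We determine the optimal long-horizon average distortion for every fixed key size, and for keys whose length grows sublinearly in the horizon. Linear symmetries shared by the dynamics and the noise attain the optimum. If only the identity is shared, the optimum is zero. With such keys, the worst case distortion always tends to zero. For stable scalar linear systems with Gaussian-plus-bounded noise, we prove that the optimal average distortion with $k$ key bits over $T$ steps has order $\min\{1,k/(\eta^2T)\}$, where $\eta$ measures the asymmetry of the noise.

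## I. Introduction

Many cyber-physical applications only require that an eavesdropper's estimate of the state be far from the truth. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada [1] showed that this can be very cheap. Depending on one key bit, their transmitter, Alice, sends Bob either her state or its mirror image. If the law of the trajectory is symmetric about a point, the eavesdropper, Eve, can do no better than guess the mean. The encoder is *memoryless*: it stores no past states.

Now consider a hovering drone whose altitude error obeys $X_{t+1}=aX_t+w_t$, and suppose that downdrafts are rarer but stronger than updrafts. From the mirrored packets $Z_t$, Eve computes $Z_{t+1}-aZ_t=\pm w_t$. The skew of these numbers eventually gives away the key, and with it the whole flight.

Alice seems to have many remedies. She could use more key bits, warp the state space so that the state looks symmetric, change her map at every step, or hide the state among random decoys. We ask: *is symmetry only a convenient sufficient condition, or does every light-weight scheme depend on it?* Under the assumptions of Section II, every memoryless scheme with a short key depends on it. Our contributions are the following.

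- We find the optimal long-horizon average distortion for each fixed key size, and for growing keys of $o(T)$ bits. Nonlinear, discontinuous and randomized encoders gain nothing over linear symmetries. In particular, one bit is asymptotically perfect only under Point Symmetry.
- We show that every memoryless transformation that preserves the law of the trajectory is linear, even when the dynamics are nonlinear.
- For scalar linear systems with Gaussian-plus-bounded noise, we find the optimal average distortion up to constants for all $k$ and $T$. A key bit lasts about $1/\eta^2$ steps, and mirroring with periodic re-keying is order-optimal.
- We show that memoryless encoders with $o(T)$ key bits cannot sustain a positive worst case distortion, even for Gaussian systems.

### A. Related Work

Distortion was used as a secrecy measure by Yamamoto [3]. Schieler and Cuff [4] showed that very short keys suffice for block encoders, and Tsai et al. [5] treated a single sample. The closest work is [1]. It evaluates deterministic invertible memoryless schemes and proves that Point Symmetry suffices for maximum distortion. For trajectories, its only upper bound is the prior variance.

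The closest earlier idea is Shannon's [2]: a cipher reveals nothing about its key exactly when any two keys differ by a measure-preserving map of the messages. Key leakage through redundancy, and letter-by-letter ciphers on finite alphabets, were studied further in [6]–[8]. Our problem needs more than a statement about the key. Eve may remain uncertain about the key and still locate the state, and the encoders may change with the horizon and preserve the law only approximately. Symmetry groups have also been used to *construct* private control schemes [9], whereas our results are mainly converses.

In Section IV we view a symmetry of a kernel as an isometry between its rows, as Lovász and Szegedy do for graphons [10]. We then apply a theorem of Kivioja and Le Donne [11].

### B. Notation

We write $[M]=\{1,\dots,M\}$, $A^\top$ for the transpose, and $\mathrm{KL}$ for relative entropy in nats. For a probability measure $\mu$, $\|U\|_\mu=(\mathbb E_\mu U^2)^{1/2}$. Norms such as $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the stationary law $\pi$, or to $\pi\otimes\pi$.

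## II. System Model

### A. System Dynamics

The closed-loop state $X_t\in\mathbb R^n$, which Alice observes, satisfies

$$X_{t+1}=F(X_t)+w_t. \tag{1}$$

We assume throughout that:

- **(A1)** $F$ is a homeomorphism of $\mathbb R^n$.
- **(A2)** The $w_t$ are i.i.d., independent of the past, with a density $f>0$ and a finite mean.
- **(A3)** The process is stationary, and its marginal law $\pi$ has a finite covariance $\Sigma$.

This covers $F(x)=Ax$ for a stable invertible matrix $A$ when the noise in (A2) has finite variance. After absorbing constants into $F$ and moving the origin, we take $\mathbb Ew_t=\mathbb EX_t=0$.

The law $\pi$ has a positive density, also denoted $\pi$. The pair $(X_t,X_{t+1})$ has density

$$r(x,x')=f(x'-F(x))/\pi(x')>0$$

with respect to $\pi\otimes\pi$. All transition probabilities are mutually equivalent. By Doob's theorem (see [12]), $\pi$ is therefore the unique stationary law, and the chain converges to it in total variation from every starting point.

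### B. Encoding and Decoding Models

Alice and Bob share a key $K$, uniform on $[M]$. At time $t\in[T]$, Alice sends

$$Z_t=\mathcal E_t(X_t,K,V_t), \tag{2}$$

where the $V_t$ are i.i.d. private random variables. The key, the trajectory and the $V_t$ are independent. The maps $\mathcal E_t$ are measurable, take values in any standard Borel space, and may depend on $T$. Bob must recover the trajectory almost surely from $K$ and $Z=(Z_1,\dots,Z_T)$. Eve knows the system and the encoders, and observes $Z$.

Bob may use memory, but it does not help him. Given $K=i$, the joint law of the pairs $(X_t,Z_t)$ is equivalent to the product of their marginal laws, because $r>0$. By Fubini's theorem we can freeze all packets except $Z_t$ in his decoder for $X_t$. Thus $X_t=x_t^K$ almost surely, where $x_t^i$ is a function of the $t$-th packet alone.

Let $P_i$ be the law of $Z$ given $K=i$. It is Markov, with density $\prod_t r(x^i_t,x^i_{t+1})$ with respect to the product of its marginals.

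### C. Distortion Metrics

As in [1], the average and worst case distortions are

$$D_E=\frac1T\sum_{t=1}^T\mathbb E\operatorname{tr}\operatorname{Cov}(X_t|Z),\qquad D_W=\min_t\operatorname*{ess\,inf}\ \operatorname{tr}\operatorname{Cov}(X_t|Z).$$

Both are at most $\operatorname{tr}\Sigma$. We write $D_E^\star(M,T)$ and $D_W^\star(M,T)$ for their suprema over all schemes (2).

All our upper bounds use one attack. Eve draws a key $\tilde K$ from her posterior and decodes $\tilde X_t=x_t^{\tilde K}$. Given $Z$, the trajectories $X$ and $\tilde X$ are i.i.d., so

$$D_E=\frac1{2T}\sum_t\mathbb E\|X_t-\tilde X_t\|^2=\operatorname{tr}\Sigma-\frac1T\sum_t\mathbb E\langle X_t,\tilde X_t\rangle. \tag{3}$$

Let $\nu_{ij}=\nu_{ji}$ be the law of $Z$ given $(K,\tilde K)=(i,j)$. Then

$$\mathbb E\,\mathrm{KL}(\nu_{K\tilde K}\|P_K)=\mathbb E\,\mathrm{KL}(\nu_{K\tilde K}\|P_{\tilde K})=I(\tilde K;Z|K)\le\ln M. \tag{4}$$

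## III. The Optimal Average Distortion $D_E$

**Definition III.1 (Symmetry group).** Let $H$ be the group of linear maps that preserve both $\pi$ and the law of $w_t$. For $g\in H$, put $g_t=F^t\circ g\circ F^{-t}$. The symmetry group of the system is

$$G=\{g\in H:\ g_t\in H\text{ for all }t\in\mathbb Z\}.$$

The group $H$ is closed and preserves $\Sigma$, so it is compact. By continuity of $F$ and $F^{-1}$, $G$ is compact and each map $g\mapsto g_t$ is a continuous automorphism of $G$. The Haar average $\Pi=\int_G g\,dg$ is a projection onto the vectors fixed by $G$.

For $g\in G$ we have $g_{t+1}X_{t+1}=F(g_tX_t)+g_{t+1}w_t$, so $(g_tX_t)_t$ has the law of the trajectory. Given $g^{(1)},\dots,g^{(M)}\in G$, the *symmetry scheme* sends

$$Z_t=(g_t^{(K)})^{-1}X_t.$$

Here $Z$ is independent of $K$. Eve's best estimate is $\bar g_tZ_t$, where $\bar g_t=\frac1M\sum_i g_t^{(i)}$. The best symmetry scheme therefore attains

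$$S(M,T)=\operatorname{tr}\Sigma-\min_{g^{(1)},\dots,g^{(M)}\in G}\ \frac1T\sum_{t=1}^T\operatorname{tr}(\bar g_t\Sigma\bar g_t^\top).$$

The sequence $T\,S(M,T)$ is subadditive, so $S(M)=\lim_TS(M,T)$ exists and equals the infimum over $T$. If $F$ commutes with $G$, there is no dependence on $T$. Finally, put

$$S_\infty=\operatorname{tr}\Sigma-\operatorname{tr}(\Pi\Sigma\Pi^\top).$$

**Theorem III.1 (Proof in Appendix A).** *Assume (A1)–(A3), and let $T\to\infty$.*

1. *For every fixed $M$, $D_E^\star(M,T)\to S(M)$.*
2. *If $\ln M=o(T)$, then $(1-1/M)S_\infty\le D_E^\star(M,T)\le S_\infty+o(1)$.*
3. *Let $\ln M=o(T)$, and let $\varphi$ be a continuous $G$-invariant function of at most linear growth. Then every sequence of schemes satisfies*
$$\frac1T\sum_t\mathbb E\|\varphi(X_t)-\varphi(\tilde X_t)\|^2\to0.$$

Part 3 says that Eve learns the orbit of the state under $G$. A short key can hide only the position within that orbit.

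**Corollary III.2.** *Under (A1)–(A3):*

1. *If $G=\{I\}$, then $D_E^\star\to0$ for all keys of $o(T)$ bits.*
2. *Some key of $o(T)$ bits gives $D_E^\star\to\operatorname{tr}\Sigma$ if and only if $G$ fixes no nonzero vector.*
3. *One bit gives $D_E^\star\to\operatorname{tr}\Sigma$ if and only if $w_t$ is symmetric and $F$ is odd.*

**Proof:** The first two claims are the cases $\Pi=I$ and $\Pi=0$ of the theorem.

For the third, $S(2)=\operatorname{tr}\Sigma$ implies $S(2,2)=\operatorname{tr}\Sigma$. Hence some pair satisfies $g^{(1)}_t+g^{(2)}_t=0$ for $t=1,2$. The element $h=(g^{(1)})^{-1}g^{(2)}$ of $G$ then has $h_1=h_2=-I$, so $w_t$ is symmetric and $F$ is odd. Conversely, these conditions and the uniqueness of $\pi$ give $-I\in G$, and the mirror of [1] is perfect. ∎

**Example 1 (Crosswind).** Let $F(x)=Ax$ on $\mathbb R^2$. Let the noise have independent unit-variance coordinates, the first with a nonzero third moment and the second Gaussian. Second and third moments show that its only linear symmetries are $I$ and $J=\operatorname{diag}(1,-1)$.

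If $A$ is diagonal, then $G=\{I,J\}$ and $S(2)=S_\infty=\Sigma_{22}$. One bit hides the second coordinate, and no sublinear key does better. If $A$ has any nonzero off-diagonal entry, then $AJA^{-1}\notin\{I,J\}$, and the optimum drops to zero.

**Example 2 (Three keys beat any fixed number of bits).** Let $F(x)=ax$ on $\mathbb R^2=\mathbb C$, with $a$ real and $0<|a|<1$. Let $w_t$ be a standard Gaussian vector plus an independent uniform cube root of unity. Then $G$ is the symmetry group of a triangle.

A sum of $M$ elements of $G$ is a map $z\mapsto\alpha z+\beta\bar z$, where $\alpha$ and $\beta$ are sums of cube roots of unity with $M$ terms in total. The corresponding distortion is

$$\Big(1-\frac{|\alpha|^2+|\beta|^2}{M^2}\Big)\operatorname{tr}\Sigma.$$

The integer $|\alpha|^2+|\beta|^2$ has minimum $0$ if $3$ divides $M$, and minimum $1$ otherwise. A three-valued key is therefore perfect, while $k$ bits give exactly $(1-4^{-k})\operatorname{tr}\Sigma$ in the limit. With one bit, a rotation attains $3/4$ of the maximum, whereas the mirrors in $G$ attain $1/2$.

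**Remark:** The restriction to memoryless encoders is essential. If Alice stores one sample, she can compute $w_{t-1}$ and send it in position $K$ of a list padded with $M-1$ fresh noise samples. If she treats $X_1$ in the same way, Eve sees $M$ independent trajectories, and $D_E=(1-1/M)\operatorname{tr}\Sigma$. When $G=\{I\}$, a memoryless encoder needs $\Omega(T)$ key bits to match this.

## IV. Transformations Maintaining the Law of the Trajectory

A single state admits many nonlinear law-preserving maps. The following theorem, on which Theorem III.1 rests, shows that the dynamics rule them all out.

**Theorem IV.1.** *Assume (A1)–(A3). Obtain $(Y_t)_{t\in\mathbb Z}$ by passing each $X_t$ through its own channel, the channels acting independently. If $Y$ has the same law as $X$, then there is a $g\in G$ such that $Y_t=g_tX_t$ almost surely for all $t$.*

We use the following case of [11, Theorem 1.2]: *if a translation-invariant metric on $\mathbb R^n$ induces the usual topology, then all its bijective isometries are affine.*

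**Proof:** *Step 1: the density $r$ is preserved.* Let $\gamma_t$ be the law of $(X_t,Y_t)$. Draw $((x,y),(x',y'))$ from $\gamma_t\otimes\gamma_{t+1}$, and put $R=r(x,x')$ and $\tilde R=r(y,y')$. These two variables have the same law.

The true joint law at times $t$ and $t+1$ has density $R$ with respect to $\gamma_t\otimes\gamma_{t+1}$. The hypothesis therefore gives $\mathbb E[R\,|\,y,y']=\tilde R$. Hence

$$\mathbb E\frac{(\sqrt R-\sqrt{\tilde R})^2}{\sqrt{\tilde R}}=2\,\mathbb E\sqrt{\tilde R}-2\,\mathbb E\sqrt R=0,$$

and $R=\tilde R$ almost surely.

*Step 2: the channels are deterministic.* Define

$$d(\theta,\theta')^2=\int\big(\sqrt{f(u-\theta)}-\sqrt{f(u-\theta')}\big)^2du.$$

This is a translation-invariant metric, since a probability density cannot be periodic. It is continuous, and $d(0,\theta)\to\sqrt2$ as $\|\theta\|\to\infty$. It is therefore complete and induces the usual topology. Moreover,

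$$d(F(x),F(u))=\big\|\sqrt{r(x,\cdot)}-\sqrt{r(u,\cdot)}\big\|_2.$$

By Step 1 and Fubini's theorem, any two pairs $(x,y)$ and $(u,v)$ in a set of full $\gamma_t$-measure satisfy $d(F(x),F(u))=d(F(y),F(v))$. Both projections of this set are dense. So the correspondence $F(x)\mapsto F(y)$ extends to a bijective isometry $h_t$, and by [11], $h_t(\theta)=L\theta+c$ with $L$ invertible. Thus $Y_t=\psi_t(X_t)$, where $\psi_t=F^{-1}\circ h_t\circ F$ is a homeomorphism preserving $\pi$.

*Step 3: the maps are linear.* Write $\psi=\psi_{t+1}$. Since $Y$ has the same transition kernel as $X$,

$$\psi(\theta+w_t)\ \overset{d}{=}\ L\theta+c+w_t. \tag{5}$$

This holds for a dense set of $\theta$, and hence for all $\theta$ by continuity. Comparing densities with respect to $\pi$ gives

$$\frac{f(u-\theta)}{\pi(u)}=\frac{f(\psi(u)-L\theta-c)}{\pi(\psi(u))}\quad\text{for almost all }(u,\theta).$$

As functions of $\theta$, the two sides are multiples of probability densities with means $u$ and $L^{-1}(\psi(u)-c)$. Therefore $\psi(u)=Lu+c$.

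Since $\psi$ preserves the centered law $\pi$, we have $c=0$. Setting $\theta=0$ in (5) shows that $L$ preserves the noise. Thus $\psi_{t+1}=F\circ\psi_t\circ F^{-1}\in H$ for every $t$, and we take $g=\psi_0$. ∎

## V. The Lifetime of a Key Bit

For a scalar system, Corollary III.2 leaves two possibilities: one bit is perfect, or every sublinear key fails. We now quantify the transition between them. Consider

$$X_{t+1}=aX_t+\xi_t+v_t,\qquad 0<|a|<1, \tag{6}$$

where $\xi_t$ is standard Gaussian, and $v_t$ is independent of $\xi_t$, centered, and satisfies $|v_t|\le B$. We measure the asymmetry of the noise $w_t=\xi_t+v_t$ by

$$\eta^2=\frac12\int\frac{(f(u)-f(-u))^2}{f(u)+f(-u)}\,du\in[0,1].$$

For this model, $c$ and $C$ denote positive constants that depend only on $a$ and $B$. They may change from line to line.

**Theorem V.1.** *For the stationary system (6) and all integers $k,T\ge1$,*

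$$c\,\min\Big\{1,\frac{k}{\eta^2T}\Big\}\le D_E^\star(2^k,T)\le C\,\min\Big\{1,\frac{k}{\eta^2T}\Big\},$$

*where the minimum is $1$ if $\eta=0$.*

The upper bound comes from a quantitative form of Theorem IV.1.

**Lemma V.2 (Proof in Appendix B).** *For the system (6), every scheme with $k\ge1$ key bits satisfies*

$$\sum_t\mathbb E(|X_t|-|\tilde X_t|)^2\le Ck,\qquad \eta^2\sum_t\mathbb E(X_t-\tilde X_t)^2\le Ck.$$

**Proof of Theorem V.1:** The upper bound follows from (3), Lemma V.2 and $\Sigma\le C$.

For the lower bound, divide time into blocks of length $\ell=1+\lfloor1/(32\eta^2)\rfloor$. The last block may be shorter, and we use a single block if $\eta=0$. Mirror each of the first $k$ blocks according to its own key bit, and send the other states in the clear. This encrypts $\min\{T,k\ell\}$ states, so it suffices to show that each has distortion at least $c$.

Fix an encrypted block and reveal all other key bits to Eve. Let $Q$ be the density of the trajectory with this block negated, divided by the density of the true trajectory. By Bayes' rule, the distortion at a time $t$ in the block is

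$$\mathbb E\big[2X_t^2\,Q/(1+Q)\big].$$

Write $Q=Q_1Q_2$. Here $Q_1$ is the product of $f(-w_s)/f(w_s)$ over the transitions inside the block, and $Q_2$ consists of at most two boundary factors.

Since $\int\sqrt{f(u)f(-u)}\,du\ge1-\eta^2$, we have

$$\mathbb E(1-\sqrt{Q_1})^2\le2(\ell-1)\eta^2\le1/16.$$

Thus $\Pr(Q_1<1/4)\le1/4$. Both $|\ln f(u)|$ and $|\ln\pi(u)|$ are at most $C(1+u^2)$, so $\mathbb E|\ln Q_2|\le C$ and $\Pr(Q_2<c)\le1/4$. Finally, $\pi\le1/2$ pointwise, so $\Pr(|X_t|<1/4)\le1/4$. With probability at least $1/4$, none of these three events occurs. The distortion is therefore at least $c$. ∎

## VI. The Worst Case Distortion $D_W$

The worst case scheme for trajectories in [1, Theorem V.4] uses an encoder with memory. In our model, a memoryless encoder with a short key cannot give a lasting worst case guarantee. The reason is that every symmetry fixes the origin.

**Theorem VI.1.** *Under (A1)–(A3), $D_W^\star(M,T)\to0$ whenever $\ln M=o(T)$. For the system (6), including the Gaussian case, $D_W^\star(2^k,T)\le C(k/T)^{2/3}$ for all $k,T\ge1$.*

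**Proof:** The function $\varphi(x)=\|\Sigma^{-1/2}x\|$ is $G$-invariant. Put $\tau=D_W/\lambda_{\max}(\Sigma)$. Then $\mathbb E[\varphi(\tilde X_t)^2|Z]\ge\tau$ almost surely.

Apply $(u-v)^2\ge v^2/2-u^2$ on the event $\varphi(X_t)^2\le\tau/4$. Since $X_t$ and $\tilde X_t$ are independent given $Z$,

$$\mathbb E\big(\varphi(X_t)-\varphi(\tilde X_t)\big)^2\ge\frac\tau4\,\pi\{\varphi^2\le\tau/4\}.$$

By part 3 of Theorem III.1, the time average of the left side tends to zero. Since $\pi$ has full support, $\tau\to0$.

For (6), we have $\tau\le1$, and the right side is at least $c\tau^{3/2}$. The time average of the left side is at most $Ck/T$ by Lemma V.2. ∎

## VII. Conclusion

Under (A1)–(A3), the long-horizon performance of memoryless encryption with a sublinear key is determined by a compact group of matrices. This gives a converse to the mirroring results of [1], and identifies the optimal schemes when Point Symmetry fails. Our general theorem gives no convergence rate. The matching finite-horizon bounds are proved for the scalar model (6) only, and we do not claim that the exponent $2/3$ in Theorem VI.1 is optimal.

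## VIII. Appendices

### A. Proof of Theorem III.1

Consider any sequence of schemes with $\ln M=o(T)$. Let $\|\mu-\mu'\|_{s,m}$ be the total variation distance between two laws of $Z$, restricted to the times $s-m,\dots,s+m$. Set it to $1$ if these times do not all lie in $[T]$. Define

$$\Delta_{ij}(s)=\sum_{m\ge1}2^{-m}\big(\|\nu_{ij}-P_i\|_{s,m}+\|\nu_{ij}-P_j\|_{s,m}\big).$$

**Lemma A.1.** $\frac1T\sum_s\mathbb E\,\Delta_{K\tilde K}(s)\to0$.

**Proof:** Fix positive integers $m$ and $b$. By the chain rule, $\mathrm{KL}(\nu_{ij}\|P_i)=\sum_u\delta_u$, where $\delta_u$ is the conditional relative entropy of the $u$-th packet given its past.

Suppose $q=s-m-b\ge1$ and $s+m\le T$. On $[q,s+m]$, compare $\nu_{ij}$ with the law that draws $Z_q$ from $\nu_{ij}$ and then follows the Markov kernels of $P_i$. By convexity, the relative entropy is at most $\sum_{u=q+1}^{s+m}\delta_u$.

On $[s-m,s+m]$, this second law is within $\mathbb E_{\nu_{ij}}\beta_b(x_q^i)$ of $P_i$. Here $\beta_b(x)$ is the total variation distance from $\pi$ after $b$ steps from $x$. The inequalities of Pinsker and Jensen, together with (4), give

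$$\frac1T\sum_s\mathbb E\|\nu_{K\tilde K}-P_K\|_{s,m}\le\sqrt{\frac{(2m+b)\ln M}{T}}+\int\beta_b\,d\pi+\frac{2m+b}T.$$

Let $T\to\infty$ and then $b\to\infty$. The term with $P_{\tilde K}$ has the same mean. Sum over $m$ by dominated convergence. ∎

**Lemma A.2.** *Let $i,j,s$ depend on $T$, and suppose $\|P_i-P_j\|_{s,m}\to0$ for every $m$. Along a subsequence, there is a $g\in G$ such that $x^j_{s+t}-g_tx^i_{s+t}\to0$ in $P_i$-probability for each $t\in\mathbb Z$.*

**Proof:** Let $\gamma_t^T$ be the law of $(x^i_{s+t},x^j_{s+t})$ under $P_i$. Its first marginal is $\pi$, and its second converges to $\pi$. Pass to a diagonal subsequence along which $\gamma_t^T\to\gamma_t$ weakly for all $t$.

On a fixed window, the joint law of these pairs has density $\prod r(x_t,x_{t+1})$ with respect to $\bigotimes\gamma_t^T$. This density involves only the first coordinates, whose law under $\bigotimes\gamma_t^T$ is $\bigotimes\pi$ for every $T$. Approximate it in $L^1(\bigotimes\pi)$ by bounded continuous functions. It follows that the joint laws converge weakly to the law with the same density with respect to $\bigotimes\gamma_t$.

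The limit describes the trajectory passed through independent channels. By hypothesis, the output has the law of the trajectory. Theorem IV.1 finishes the proof. ∎

**Part 3.** Both $X_t$ and $\tilde X_t$ have law $\pi$. By uniform integrability, it suffices to prove convergence in probability at a uniformly random time.

Suppose this fails. By Lemma A.1, along a subsequence we can choose $\varepsilon>0$ and triples $(i,j,s)$ such that $\Delta_{ij}(s)\to0$ and

$$\nu_{ij}\big(\|\varphi(x_s^i)-\varphi(x_s^j)\|>\varepsilon\big)>\varepsilon.$$

The first property implies the hypothesis of Lemma A.2 and lets us replace $\nu_{ij}$ by $P_i$, up to $o(1)$. The conclusion of that lemma then contradicts the continuity and invariance of $\varphi$.

**Part 2.** Eve can use the estimate $\Pi\tilde X_t$. Part 3 with $\varphi=\Pi$ gives

$$D_E\le\mathbb E\|X_1-\Pi X_1\|^2+o(1).$$

For $g\in G$ we have $\mathbb E\langle X_1,\Pi X_1\rangle=\mathbb E\langle gX_1,\Pi X_1\rangle$. Averaging over $g$ shows that this equals $\mathbb E\|\Pi X_1\|^2$. Hence $\mathbb E\|X_1-\Pi X_1\|^2=S_\infty$.

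For the lower bound, choose the $g^{(i)}$ independently from Haar measure. Each $g_t^{(i)}$ is also Haar distributed, so

$$\mathbb E\operatorname{tr}(\bar g_t\Sigma\bar g_t^\top)=\tfrac1M\operatorname{tr}\Sigma+\big(1-\tfrac1M\big)\operatorname{tr}(\Pi\Sigma\Pi^\top).$$

Thus $S(M,T)\ge(1-1/M)S_\infty$.

**Part 1.** Since $D_E^\star(M,T)\ge S(M,T)\ge S(M)$, only the upper bound remains. Fix $\ell$. Pass to a subsequence along which $D_E$ tends to its upper limit and $\Pr(K=i,\tilde K=j)\to\omega_{ij}$ for all $i,j$.

The distortion at each time is at most $\operatorname{tr}\Sigma$. By Lemma A.1, we can therefore choose $s=s(T)$ such that $\mathbb E\Delta_{K\tilde K}(s)\to0$ and the average distortion over $s+1,\dots,s+\ell$ is at least $D_E-o(1)$.

Join keys $i$ and $j$ when $\omega_{ij}>0$. For such pairs, $\Delta_{ij}(s)\to0$. Hence $\|P_o-P_j\|_{s,m}\to0$ whenever $o$ and $j$ lie in the same connected component. Choose a root $o$ in each component, and apply Lemma A.2 to each pair $(o,j)$ to obtain $g^{(j)}\in G$.

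If $\omega_{ij}>0$, the law of $(x^i_{s+t},x^j_{s+t})$ under $\nu_{ij}$ converges to that of $(g_t^{(i)}X_1,g_t^{(j)}X_1)$. Uniform integrability gives

$$\mathbb E\langle X_{s+t},\tilde X_{s+t}\rangle\to\sum_{i,j}\omega_{ij}\,\mathbb E\langle g_t^{(i)}X_1,g_t^{(j)}X_1\rangle\ \ge\ \operatorname{tr}(\bar g_t\Sigma\bar g_t^\top).$$

The inequality holds because $(\omega_{ij}-M^{-2})$ is a limit of covariance matrices of Eve's posterior vector, and is therefore positive semidefinite. By the identity in (3), applied at each time of the block, $\limsup D_E\le S(M,\ell)$. Let $\ell\to\infty$. ∎

### B. Proof of Lemma V.2

Fix a pair of keys $(i,j)$ of positive probability, and write

$$\nu=\nu_{ij},\quad x_t=x_t^i,\quad y_t=x_t^j,\quad \mathcal D=\mathrm{KL}(\nu\|P_i)+\mathrm{KL}(\nu\|P_j).$$

Put $d_t=\min_{\sigma=\pm1}\|y_t-\sigma x_t\|_\nu$. We will show that

$$\sum_td_t^2\le C(1+\mathcal D),\qquad\eta^2\sum_t\|y_t-x_t\|_\nu^2\le C(1+\mathcal D). \tag{7}$$

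Averaging over $(i,j)$ and using (4) then proves the lemma.

We use two standard changes of measure. If $\mathrm{KL}(\nu\|P)\le\varepsilon$, the Donsker–Varadhan inequality gives

$$\mathbb E_\nu U\le\varepsilon+\ln\mathbb E_Pe^U\le\varepsilon+\mathbb E_P(e^U-1). \tag{8}$$

Also $\int(\sqrt{d\nu}-\sqrt{dP})^2\le\varepsilon$. For $|U|\le L$, this gives

$$\big|\|U\|_\nu-\|U\|_P\big|\le L\sqrt\varepsilon,\qquad|\mathbb E_\nu U-\mathbb E_PU|\le\sqrt\varepsilon\,(\|U\|_\nu+\|U\|_P). \tag{9}$$

**Step 1: the transition kernel.** Let $N$ be either $X_m-a^mX_0$, with density $p_m$, or $X_0$. It is a centered Gaussian with variance in $[1,s^2]$, where $s^2=1/(1-a^2)$, plus an independent centered variable bounded by $B/(1-|a|)$. For $X_0$ the Gaussian variance equals $s^2$.

Hence $\mathbb Ee^{\lambda N}\le e^{C\lambda^2}$ and $\mathbb Ee^{cN^2}\le2$, uniformly in $m$. If $N$ has this law under $P$, then (8) gives

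$$|\mathbb E_\nu N|\le C\sqrt\varepsilon,\qquad|\mathbb E_\nu N^2-\mathbb E_PN^2|\le C(\sqrt\varepsilon+\varepsilon). \tag{10}$$

The same decomposition gives, for derivatives of order $l=0,1,2$,

$$|p_m^{(l)}(u)|\le Ce^{-u^2/2s^2+C|u|},\qquad\pi(u)\ge ce^{-u^2/2s^2-C|u|}.$$

Put $b=a^m$. For $|\theta|\le|bx|$, these bounds imply

$$|p_m^{(l)}(x'-\theta)|/\pi(x')\le Ce^{|bxx'|+C|x|+C|x'|}.$$

When $|b|$ is small, the right side multiplied by $1+x^2$ is bounded in $L^4(\pi\otimes\pi)$. Taylor's theorem therefore expands the $m$-step kernel $r_m(x,x')=p_m(x'-bx)/\pi(x')$ as

$$r_m(x,x')=\alpha(x')+x\beta(x')+\varrho(x,x'),\qquad\|\alpha\|_4\le C,\quad\|\beta\|_4\le C|b|,\quad\|\varrho\|_4\le Cb^2. \tag{11}$$

Integrating over $x\sim\pi$ gives $\|\alpha-1\|_4\le Cb^2$. We can thus fix $m_0=m_0(a,B)$ such that (11) and $\|r_m-1\|_4\le1/4$ hold for all $m\ge m_0$. Write $\mathsf R_mu(x)=\mathbb E[u(X_m)|X_0=x]$.

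**Step 2: dividing the entropy among windows.** Let $\varepsilon_t$ be the sum of the two relative entropies in $\mathcal D$, restricted to the times $[t,t+q]\cap[T]$. We claim that

$$\sum_t\varepsilon_t\le(4m_0+q)\,\mathcal D. \tag{12}$$

The proof combines a standard hypercontractivity argument (cf. [13]) with the duality between Hölder-type and entropy inequalities [14].

Write $u=\bar u+u_0$, where $\bar u$ is the mean, and put $h=\mathsf R_{m_0}u_0$. Then $h$ is centered and $\|h\|_4\le\|u_0\|_2/4$. Thus

$$\|\mathsf R_{m_0}u\|_4^4\le\bar u^4+8\bar u^2\|h\|_2^2+3\|h\|_4^4\le\|u\|_2^4.$$

Alternating this bound with Hölder's inequality gives $\mathbb E\prod_lu_l(X_{t_l})\le\prod_l\|u_l\|_4$ for times $t_l$ spaced by $m_0$. By conditional Jensen, the same inequality holds for functions of the packets under $P\in\{P_i,P_j\}$.

Apply (8) with $U=\frac14\sum_l\ln(d\nu_{t_l}/dP_{t_l})$, where time subscripts denote one-packet marginals. Since $\mathbb E_Pe^U\le1$, summing over residue classes modulo $m_0$ gives

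$$\sum_t\mathrm{KL}(\nu_t\|P_t)\le4m_0\,\mathrm{KL}(\nu\|P).$$

As in Lemma A.1, the relative entropy of a window is at most that of its first packet plus the next $q$ chain-rule terms. This proves (12).

By (10), we also have

$$\|x_t\|_\nu^2+\|y_t\|_\nu^2\le C(1+\varepsilon_t). \tag{13}$$

**Step 3: the two decodings agree up to sign.** We show that, for a suitable $q=q(a,B)$ and all $t\le T-q$,

$$d_t\le\tfrac12d_{t+q}+C\sqrt{\varepsilon_t}. \tag{14}$$

Relabel $t$ as $0$ and write $\varepsilon=\varepsilon_t$. By (13), we may assume $\varepsilon\le1$. Let $q=m+m_0$ with $m\ge m_0$, let $b=a^m$, and let $L\ge1$. Until we choose $m$ and $L$, the constants do not depend on them.

Take the sign $\sigma$ that is optimal at time $q$. Put $e_u=y_u-\sigma x_u$ and $\Delta=d_q+\sqrt\varepsilon$.

*(a) Regression.* For $u<u'$ in the window, $x_{u'}-a^{u'-u}x_u$ is independent of $Z_u$ under $P_i$. The same holds for $y$ under $P_j$. Applying (10) conditionally on $Z_u$ gives, for either choice of $\sigma$,

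$$\big\|\mathbb E_\nu[e_{u'}|Z_u]-a^{u'-u}e_u\big\|_\nu\le C\sqrt\varepsilon. \tag{15}$$

This bound does not need $\varepsilon\le1$. It implies $\|e_m\|_\nu\le C\Delta$.

*(b) Large errors.* Let $A=\{|e_m|>L\}$ and $A'=\{|e_q|>|a|^{m_0}L/2\}$. By Chebyshev's inequality and (9), both events have probability at most

$$p=C(\Delta^2/L^2+\varepsilon)$$

under each $P\in\{P_i,P_j\}$. They depend on $Z_m$ and $Z_q$ respectively. Hölder's inequality therefore gives $P(A\cap A')\le\|r_{m_0}\|_4\,p^{3/2}\le2p^{3/2}$.

Put $N_x=x_q-a^{m_0}x_m$ and $N_y=y_q-a^{m_0}y_m$. On $A\setminus A'$ we have $|e_m|\le C(|N_x|+|N_y|)$. Hence

$$e_m^2\mathbf 1_A\le C(x_m^2+y_m^2)\mathbf 1_{A\cap A'}+C(N_x^2+N_y^2)\mathbf 1_A.$$

Apply (8) to a small multiple of each term, using $P_i$ for the $x$-terms and $P_j$ for the $y$-terms. Hölder's inequality gives

$$\mathbb E_{P_i}[e^{cx_m^2}\mathbf 1_{A\cap A'}]\le CP_i(A\cap A')^{2/3}\le Cp,$$

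and independence gives $\mathbb E_{P_i}[e^{cN_x^2}\mathbf 1_A]\le2p$. The $y$-terms satisfy the same bounds. Thus

$$\|e_m\mathbf 1_A\|_\nu\le C(\Delta/L+\sqrt\varepsilon). \tag{16}$$

*(c) The earlier error is almost affine.* Let $\bar e=e_m\mathbf 1_{A^c}$ and $u(x)=\mathbb E_{P_i}[\bar e\,|\,x_m=x]$. Then $|u|\le L$, and (9) gives $\|u\|_2\le C\Delta+L\sqrt\varepsilon$.

Because the encoder is memoryless, $\mathbb E_{P_i}[\bar e|Z_0]=\mathsf R_mu(x_0)$. Apply (9) conditionally on $Z_0$, and combine it with (15) and (16), to get

$$\|be_0-\mathsf R_mu(x_0)\|_\nu\le C(\Delta/L+L\sqrt\varepsilon).$$

By (11), $\mathsf R_mu$ is an affine function plus a remainder $\rho$, where

$$\|\rho\|_4\le Cb^2\|u\|_2,\qquad|\rho(x)|\le CL(1+|x|).$$

The second bound holds because $|\mathsf R_mu|\le L$ and the affine coefficients are at most $CL$. Use (8) with $U=c\rho(x_0)^2/L^2$, together with $e^U-1\le Ue^U$ and Cauchy–Schwarz. This gives $\|\rho(x_0)\|_\nu\le C(\|\rho\|_4+L\sqrt\varepsilon)$.

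Dividing by $b$, we find numbers $\lambda_0,\lambda_1$ such that

$$\|y_0-\lambda_0-\lambda_1x_0\|_\nu\le\kappa:=C\Big(|b|+\frac1{|b|L}\Big)\Delta+\frac{CL}{|b|}\sqrt\varepsilon.$$

*(d) The slope is almost $\pm1$.* Let $s_x$ and $s_y$ be the standard deviations of $x_0$ and $y_0$ under $\nu$. Then $\big|s_y-|\lambda_1|s_x\big|\le\kappa$. If $\sigma'\in\{\pm1\}$ is the sign of $\lambda_1$, the standard deviation of $y_0-\sigma'x_0$ is at most

$$\kappa+\big||\lambda_1|-1\big|s_x\le2\kappa+|s_x-s_y|.$$

By (10) and $\Sigma\ge1$, both means and $s_x-s_y$ are at most $C\sqrt\varepsilon$ in absolute value. Hence $d_0\le2\kappa+C\sqrt\varepsilon$.

Choose $m$ large, and then $L$ large, so that the coefficient of $\Delta$ in $2\kappa$ is at most $1/2$. This proves (14).

Squaring gives $d_t^2\le\frac12d_{t+q}^2+C\varepsilon_t$. Sum over $t$, use (13) for the last $q$ times, and apply (12). This proves the first inequality in (7).

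**Step 4: a negative sign has cost of order $\eta^2$.** Define

$$\phi(u)=\frac{f(u)-f(-u)}{f(u)+f(-u)}.$$

This function is odd, $|\phi|\le1$, and $\mathbb E\phi(w_t)=\mathbb E\phi(w_t)^2=\eta^2$. Moreover,

$$\phi(u)=\tanh\tfrac12\big(\Lambda(u)-\Lambda(-u)\big),\qquad\Lambda(u)=\ln\mathbb Ee^{uv_t-v_t^2/2}.$$

Since $|\Lambda'|\le B$ and $0\le\Lambda''\le B^2$, the derivatives $\phi'$ and $\phi''$ are bounded by $C$.

The Gaussian variable $\zeta=\xi_t-\xi_{t-1}/a$ is independent of $\xi_t+a\xi_{t-1}$ and of all the other noise terms, and hence of $X_{t+1}$. Also $\mathbb E\zeta\xi_t=1$. Gaussian integration by parts in $\zeta$ gives $\mathbb E[\phi'(w_t)|X_{t+1}]=\mathbb E[\zeta\phi(w_t)|X_{t+1}]$. By conditional Cauchy–Schwarz,

$$\big\|\mathbb E[\phi'(w_t)|X_{t+1}]\big\|_2\le C\eta,\qquad\text{and so}\quad|\mathbb E\phi'(w_t)|\le C\eta. \tag{17}$$

Suppose that the optimal sign at time $t+1$ is $-1$. Put $e_u=y_u+x_u$ and $\Delta=d_{t+1}+\sqrt{\varepsilon_t}$. By (15), both $\|e_t\|_\nu$ and $\|e_{t+1}\|_\nu$ are at most $C\Delta$.

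Let $\bar e_u=e_u\mathbf 1\{|e_u|\le1\}$, $w^x=x_{t+1}-ax_t$ and $w^y=y_{t+1}-ay_t$. Then $w^y=-w^x+e_{t+1}-ae_t$ and $|e_u-\bar e_u|\le e_u^2$. Taylor's theorem gives

$$\phi(w^x)+\phi(w^y)\le U+C(e_t^2+e_{t+1}^2),\qquad U=\phi'(w^x)(\bar e_{t+1}-a\bar e_t).$$

Take expectations under $\nu$. By (9), each term on the left has mean at least $\eta^2-2\eta\Delta-\Delta^2$. Also by (9), $\bar e_t$ and $\bar e_{t+1}$ have $P_i$-norm at most $C\Delta$, and $\mathbb E_\nu U\le\mathbb E_{P_i}U+C\Delta^2$.

Under $P_i$, the noise $w^x$ is independent of $\bar e_t$. It is also conditionally independent of $\bar e_{t+1}$ given $x_{t+1}$. Thus (17) gives $\mathbb E_{P_i}U\le C\eta\Delta$. Altogether, $2\eta^2\le C\eta\Delta+C\Delta^2$, which implies

$$\eta^2\le C(d_{t+1}^2+\varepsilon_t).$$

By (13) and $\eta\le1$, such a time satisfies

$$\eta^2\|y_{t+1}-x_{t+1}\|_\nu^2\le C(d_{t+1}^2+\varepsilon_t+\varepsilon_{t+1}).$$

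The same bound is immediate when the optimal sign is $+1$, and (13) handles time $1$. Summing over $t$, and using (12) and the first inequality in (7), proves the second inequality in (7). ∎
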